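\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{Numerical semigroups and the limits of the half-degree principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Timofte's half-degree principle rests on the fact that a symmetric polynomial of degree $2k+1$ is affine in all power sums except the first $k$. We determine how far it extends to other exponents. Consider the polynomials that are arbitrary in $k$ given power sums and affine in $\ell\geq2$ further ones. On the non-negative orthant, the points with at most $k$ distinct positive coordinates test their non-negativity in every number of variables if and only if, up to a common factor, the $k$ exponents are the gaps of a numerical semigroup and the other $\ell$ are among its minimal generators. For arbitrary exponents, $k+\min\{\ell-1,\lfloor (k+\ell)/2\rfloor\}$ distinct positive coordinates suffice on the orthant. For all $k$ and $\ell$ we construct exponents for which this number cannot be lowered.
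\end{abstract}
\maketitle

\section{Introduction}
A symmetric polynomial inequality of low degree can be verified on a set whose dimension is independent of the number of variables. By the \emph{half-degree principle} of Timofte \cite{T} (see also \cite{R1}), a symmetric polynomial $f\in\R[X_1,\ldots,X_n]$ of degree at most $2k+1$, where $k\geq1$, is non-negative on $\R^n_{\geq0}$ as soon as it is non-negative at the points of $\R^n_{\geq0}$ with at most $k$ distinct positive coordinates. For $k\geq2$ the analogous statement holds on $\R^n$. Riener \cite{R2} derived the principle from the way $f$ is written in the power sums $p_j=\sum_s X_s^j$: it is arbitrary in $p_1,\ldots,p_k$ but affine in $p_{k+1},\ldots,p_{2k+1}$. The same paper extends the degree principle to polynomials in any $d$ power sums, for which it gives $d$ distinct positive coordinates on the orthant. It also suggests that the proof of the half-degree principle carries over to other special representations in power sums.

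This raises the question of which representations have a half-degree principle. Suppose that $f$ is arbitrary in $k$ given power sums and affine in $\ell$ further ones. When do $k$ distinct coordinates suffice, and how many can be needed otherwise? We answer both questions on the orthant. For $\ell=1$, the number $k$ always suffices. For $\ell\geq2$, it suffices in every number of variables exactly when the exponents, divided by their greatest common divisor, are the $k$ gaps and $\ell$ of the minimal generators of a numerical semigroup (Theorem \ref{thm:class}). Timofte's principle belongs to the semigroup $\{0,k+1,k+2,\ldots\}$. The same classification holds on $\R^n$ if the $k$ exponents include an odd number and a larger even number. For arbitrary exponents, the optimal number of distinct positive coordinates on the orthant is
$$k+\min\left\{\ell-1,\left\lfloor\tfrac{k+\ell}{2}\right\rfloor\right\}$$
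(Theorem \ref{thm:worst}). Thus in Timofte's format $\ell=k+1$, a change of exponents can raise the number from $k$ to $2k$. This happens for the first $2k+1$ odd power sums.

The closest earlier extension is due to Riener and Schabert \cite{RS}. They treat polynomials that are affine in the elementary symmetric polynomials once $k$ linear forms in these are fixed. Our sufficiency proof combines their perturbation of real-rooted polynomials with an idea of Kakeya \cite{K}, who showed that the power sums indexed by the $k$ gaps of a numerical semigroup generate the field of symmetric functions in $k$ variables. The main work lies in the converse and in the extremal examples. Earlier limits to improvement concern the degree principle: a dimension count for arbitrary exponents \cite[Proposition 9]{FRS}, and bounds on the number of orbit types for consecutive exponents \cite{LS}.

\section{Classifying half-degree principles}

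Throughout, $I$ and $L$ are disjoint, finite, non-empty subsets of $\N=\{1,2,\ldots\}$, and
$$k:=|I|,\qquad \ell:=|L|,\qquad J:=I\cup L,\qquad d:=k+\ell .$$
We write $p_I:=(p_i)_{i\in I}$. As in \cite{R2}, $A_k\subset\R^n$ is the set of points with at most $k$ distinct coordinates, and $A_k^+\subset\R^n_{\geq0}$ is the set of points with at most $k$ distinct positive coordinates. Both sets are closed.

\begin{definition}
A polynomial $f\in\R[X_1,\ldots,X_n]$ is $(I,L)$-sparse if
$$f=g_0(p_I)+\sum_{j\in L}g_j(p_I)\,p_j$$
with real polynomials $g_0$ and $g_j$. For $A\subset\Omega\subset\R^n$ we call $A$ a test set on $\Omega$ if every $(I,L)$-sparse polynomial that is non-negative on $A$ is non-negative on $\Omega$. We denote by $\kappa(I,L)$ the least $r$ such that $A_r^+$ is a test set on $\R^n_{\geq0}$ for every $n$.
\end{definition}

A numerical semigroup is an additive submonoid $\Gamma$ of $\N\cup\{0\}$ with finite complement. The elements of the complement are its gaps. Its minimal generators are the non-zero elements that are not sums of two non-zero elements of $\Gamma$.

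\begin{definition}
Let $g:=\gcd(J)$. We call $(I,L)$ a semigroup pair if $I/g$ is the set of gaps of a numerical semigroup and $L/g$ consists of minimal generators of this semigroup.
\end{definition}

\begin{thm}\label{thm:class}
Let $\ell\geq2$. The following are equivalent.
\begin{enumerate}
\item $A_k^+$ is a test set on $\R^n_{\geq0}$ for every $n$.
\item $A_k^+$ is a test set on $\R^n_{\geq0}$ for $n=k+1$.
\item $(I,L)$ is a semigroup pair.
\end{enumerate}
If $I$ contains an odd number and a larger even number, the equivalence also holds with $A_k$ and $\R^n$ in place of $A_k^+$ and $\R^n_{\geq0}$.
\end{thm}

For example, the semigroup pairs with $k=3$, $g=1$ and maximal $L$ are
$$(\{1,2,3\},\{4,5,6,7\}),\quad(\{1,2,4\},\{3,5,7\}),\quad(\{1,2,5\},\{3,4\}),\quad(\{1,3,5\},\{2,7\}).$$
The second pair says that $g_0+g_3p_3+g_5p_5+g_7p_7$, with $g_j\in\R[p_1,p_2,p_4]$ of any degree, is non-negative on $\R^n$ if it is non-negative on $A_3$. The first pair is Timofte's, which is extremal in the following sense.

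\begin{cor}
If $\kappa(I,L)\leq k$, then $\ell\leq k+1$. If moreover $\ell=k+1$, then $I=\{g,2g,\ldots,kg\}$ and $L=\{(k+1)g,\ldots,(2k+1)g\}$.
\end{cor}
\begin{proof}
We may assume $\ell\geq2$. Let $m$ be the least positive element of the semigroup given by Theorem \ref{thm:class}. Its minimal generators are pairwise incongruent modulo $m$, and $1,\ldots,m-1$ are gaps. Hence $\ell\leq m\leq k+1$, and in the case of equality the gaps are $1,\ldots,k$.
\end{proof}

We prepare the proof of the theorem with four lemmas. By Descartes' rule of signs, a non-zero real polynomial with at most $m$ terms has at most $m-1$ positive roots, counted with multiplicity. In particular, a square matrix $(x_s^j)$ with distinct exponents $j$ and distinct positive $x_s$ is invertible.

Let $\Omega$ be either $\R^n_{\geq0}$ or, if $I$ contains an even number, $\R^n$. For $y\in\Omega$ the fibre
$$H(y):=\{x\in\Omega\,:\,p_I(x)=p_I(y)\}$$
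is compact. Let $V_J\subset\R[T]$ be the span of the $T^j$ with $j\in J$. For $\Phi\in V_J$ put $\widehat\Phi(x):=\sum_s\Phi(x_s)$.

\begin{lemma}\label{le:fibre}
A closed set $A\subset\Omega$ is a test set on $\Omega$ if and only if, for all $y\in\Omega$ and $\Phi\in V_J$, some minimizer of $\widehat\Phi$ on $H(y)$ lies in $A$.
\end{lemma}
\begin{proof}
On $H(y)$ an $(I,L)$-sparse polynomial agrees with some $\widehat\Phi$ up to an additive constant, so the condition is sufficient.

Suppose that it fails for $y$ and $\Phi$. We may assume that $y$ is itself a minimizer. Choose $\varepsilon>0$ such that $\psi:=\widehat\Phi-\widehat\Phi(y)-\varepsilon$ is positive on the compact set $A\cap H(y)$. Let $w:=\sum_{i\in I}(p_i-p_i(y))^2$. For large $m$ the set $\{x\in A: w(x)^m+\psi(x)\leq0\}$ is compact, and $w$ has no zero on it. For large $C\geq1$ the $(I,L)$-sparse polynomial $Cw^m+\psi$ is therefore positive on $A$. Its value at $y$ is $-\varepsilon$.
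\end{proof}

For $n=k$ the set $p_I(\R^n_{\geq0})$ has interior points, while $p_I(A_{k-1}^+)$ has measure zero. So the lemma gives $\kappa(I,L)\geq k$ for every pair. The next lemma is a classical sign-change argument; compare \cite{U}.

\begin{lemma}\label{le:two}
For $\Omega=\R^{k+1}_{\geq0}$, every $H(y)\cap A_k^+$ has at most two points up to permutation of the coordinates.
\end{lemma}
\begin{proof}
Let $H'$ be the set of $x\in H(y)$ with $x_1\leq\dots\leq x_{k+1}$, and let $x\neq x'$ lie in $H'$. The step function $h(t):=|\{s:x_s>t\}|-|\{s:x'_s>t\}|$ is not identically zero on $(0,\infty)$, and $\int_0^\infty h(t)t^{i-1}dt=0$ for all $i\in I$. If $h$ had fewer than $k$ sign changes, Descartes' rule would give a combination of the $t^{i-1}$ that changes sign at the same places, and its integral against $h$ would not vanish. Hence $h$ takes alternating signs at some $t_1<\dots<t_{k+1}$.

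If $h(t_m)>0$, choose $s_m$ with $x'_{s_m}\leq t_m<x_{s_m}$. If $h(t_m)<0$, do the same with $x$ and $x'$ exchanged. For $m\leq k$ the first case gives $x'_{s_m}\leq t_m<t_{m+1}<x'_{s_{m+1}}$, so $s_m<s_{m+1}$, and the second case is symmetric. Thus $s_m=m$, and the differences $x_s-x'_s$ are non-zero and alternate in sign.

It follows that $x_1$ is injective on $H'$, and that each of the non-negative functions $x_1$, $x_2-x_1$, \dots, $x_{k+1}-x_k$ is strictly monotone in $x_1$ on $H'$. At a point of $H'\cap A_k^+$ one of them vanishes. So $x_1$ is minimal or maximal there.
\end{proof}

For $|J|=n+1$ the following statement is a theorem of Dvornicich and Zannier \cite{DZ}. We include a short proof of the version we need.

\begin{lemma}\label{le:gen}
If $|J|\geq n+1$ and $\gcd(J)=1$, then $M:=\C(p_j:j\in J)$ is the field of all symmetric functions in $F:=\C(X_1,\ldots,X_n)$.
\end{lemma}
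\begin{proof}
The extension $F/M$ is finite by the Jacobian criterion. It suffices to show that every $M$-embedding $X_s\mapsto X'_s$ of $F$ into its algebraic closure permutes the variables, since then $[F:M]\leq n!$. We have
\begin{equation}\label{eq:rel}
\sum_s X_s^j=\sum_s (X'_s)^j\qquad(j\in J).
\end{equation}
Choose $J_0\subset J$ with $n+1$ elements. Differentiating a polynomial relation of least degree among the $p_j$, $j\in J_0$, gives a non-zero $\Lambda=\sum_{j\in J_0}\lambda_jT^j\in M[T]$ that vanishes at all $X_s$, and hence at all $X'_s$. Normalize one coefficient to $1$. The other $n$ are algebraically independent, because $X_1,\ldots,X_n$ are algebraic over the field they generate. So $\Lambda$ is the generic polynomial with support $J_0$.

Let $h$ be the greatest common divisor of the differences of elements of $J_0$. The $h$-th roots of unity act on the non-zero roots of $\Lambda$. By Esterov and Lang \cite[Theorem 1.5]{EL}, the Galois group of $\Lambda$ over the field generated by $\C$ and its coefficients consists of all permutations of these roots that commute with this action.

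The $X_s$ lie in $n$ different orbits of the roots of unity, and so do the $X'_s$. Suppose that the orbit of some $X_m$ contains no $X'_s$. If $h>1$, apply to \eqref{eq:rel} the automorphism that multiplies this orbit by a primitive $h$-th root of unity and fixes all other roots. It follows that $h$ divides every $j\in J$, a contradiction. If $h=1$, some $X'_s$ is not among the variables, and we apply the transposition of $X_m$ and $X'_s$. This gives $X_m^j=(X'_s)^j$ for all $j\in J$, so $X_m=X'_s$, again a contradiction.

After renumbering we thus have $X'_s=\zeta_sX_s$ with roots of unity $\zeta_s$. Now \eqref{eq:rel} gives $\zeta_s^j=1$ for all $j\in J$, so $\zeta_s=1$.
\end{proof}

Write $I=\{i_1>\dots>i_k\}$. For $m\in\N$ let $\Delta_m$ be the determinant with rows $(X_1^i,\ldots,X_{k+1}^i)$ for $i=i_1,\ldots,i_k,m$. It is zero exactly when $m\in I$.

\begin{lemma}\label{le:nonzero}
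If $j$ is a sum of two elements of $\N\setminus I$, then $\sum_{m=1}^{j-1}\Delta_m\Delta_{j-m}\neq0$.
\end{lemma}
\begin{proof}
For $m\notin I$ the lexicographic leading term of $\Delta_m$ is $\pm X^\alpha$, where $\alpha$ lists $I\cup\{m\}$ in decreasing order. The sign depends only on the number of elements of $I$ above $m$. For $r\leq k$ we have $\alpha_1+\dots+\alpha_r=i_1+\dots+i_{r-1}+\max\{m,i_r\}$. The non-zero products $\Delta_m\Delta_{j-m}$ all have the same degree. Their leading monomials are therefore ordered in the same way as the vectors
$$v(m):=\big(\max\{m,i_r\}+\max\{j-m,i_r\}\big)_{r=1,\ldots,k}.$$

Let $m_0$ be the least index with a non-zero product. All such indices lie in $[m_0,j-m_0]$. If this interval contains no element of $I$, all non-zero products have leading coefficient $+1$, so their sum is non-zero. Otherwise $m_0<i_r<j-m_0$ for some $r$. Each entry of $v(m)$ is convex in $m$ and symmetric about $j/2$, and the $r$-th entry is strictly decreasing at $m_0$. Hence for $m_0<m<j-m_0$ we have $v(m)\leq v(m_0)$ in every entry, with strict inequality in the $r$-th. So the leading term of $2\Delta_{m_0}\Delta_{j-m_0}$ is not cancelled.
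\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
We treat the orthant and $\R^n$ together. The implication $(1)\Rightarrow(2)$ is trivial.

$(3)\Rightarrow(1)$: The map $x\mapsto(x_1^g,\ldots,x_n^g)$ is a bijection of the orthant that preserves $A_k^+$. Under the additional hypothesis on $I$, the number $g$ is odd, so it is also a bijection of $\R^n$ that preserves $A_k$. We may therefore assume $g=1$.

We check the condition of Lemma \ref{le:fibre}. Among the minimizers of $\widehat\Phi$ on $H(y)$, choose $x$ so that the coefficient vector of $\prod_{s=1}^n(T-x_s)$ has the largest Euclidean norm. Suppose that $x_1,\ldots,x_{k+1}$ are distinct, and positive in the case of the orthant. Put $P:=\prod_{s=1}^{k+1}(T-x_s)$. By linear algebra there is a real polynomial $Q\neq0$ of degree at most $k$ such that
$$u:=Q/P=\sum_{j\geq1}u_jT^{-j}\qquad\text{satisfies}\qquad u_i=0\quad(i\in I).$$
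For small real $t$, replacing $x_1,\ldots,x_{k+1}$ by the roots of $P+tQ$ gives a point $x(t)\in\Omega$, and
$$\sum_{j\geq1}\frac{p_j(x)-p_j(x(t))}{j}\,T^{-j}=\log(1+tu)=tu-\frac{t^2u^2}{2}+\cdots .$$
If $T^{-j}$ occurs in $u^m$ with $m\geq2$, then $j$ is a sum of $m$ non-zero elements of the semigroup, so $j\notin J$. Hence $p_j(x(t))=p_j(x)-ju_jt$ for all $j\in J$.

Thus $x(t)\in H(y)$ and $\widehat\Phi(x(t))$ is affine in $t$. It is minimal at $t=0$, so it is constant and all $x(t)$ are minimizers. Their coefficient vectors form a non-degenerate segment with the vector of $x$ in its interior. This contradicts the choice of $x$. So $x$ lies in $A_k^+$, respectively in $A_k$.

$(2)\Rightarrow(3)$: Let $n=k+1$. We proceed in three steps.

\emph{Step 1: $p_L$ maps fibres into lines.} On the orthant, Lemmas \ref{le:fibre} and \ref{le:two} give at most two points of $p_L(H(y))$ such that every linear functional attains its minimum over $p_L(H(y))$ at one of them. So $p_L(H(y))$ lies in the segment they span.

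In the case of $\R^n$, let $i<i'$ be elements of $I$ with $i$ odd and $i'$ even. By the power mean inequality, $p_i(x)=p_{i'}(x)=n$ forces $x=(1,\ldots,1)$. Since $p_{i'}$ is proper, the fibres through nearby points lie in the open orthant, and the same conclusion holds for them.

In both cases there is a non-empty open set $U\subset\R^n_{>0}$ such that $p_L$ maps each fibre of $p_I|_U$ into a line. Passing to $g$-th powers of the coordinates, we may assume $\gcd(J)=1$.

\emph{Step 2: the elementary symmetric polynomials are affine along the fibres.} Fix $a\in L$ and put $t:=p_a$. Let $S\subset F$ be the field of symmetric functions. The tuple $(p_I,t)$ is a transcendence basis of $F$ contained in $S$. The partial derivatives $\partial_i$ $(i\in I)$ and $\delta:=\partial/\partial t$ with respect to this basis extend uniquely to commuting derivations of $F$, and these preserve $S$. Cramer's rule gives
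\begin{equation}\label{eq:cramer}
\delta p_m=\frac{m\,\Delta_m}{a\,\Delta_a}\qquad(m\in\N).
\end{equation}
The field $K:=\{G\in S:\delta G=0\}$ is stable under the $\partial_i$, and $t$ is transcendental over $K$.

After shrinking $U$, the functions $(p_I,t)$ are coordinates on $U$. Step 1 then yields
\begin{equation}\label{eq:flat}
\delta^2p_j=0\qquad(j\in J).
\end{equation}
So $p_j\in K+Kt$ for all $j\in J$. As $\ell\geq2$, we have $|J|\geq n+1$, and Lemma \ref{le:gen} gives $S=K(t)$.

Take $b\in L\setminus\{a\}$ and write $p_b=\rho t+\sigma$ with $\rho,\sigma\in K$. Then
$$t\,\frac{\partial\rho}{\partial X_1}=bX_1^{b-1}-a\rho X_1^{a-1}-\frac{\partial\sigma}{\partial X_1}.$$
For $G\in K$ the chain rule gives $\partial G/\partial X_1=\sum_{i\in I}i(\partial_iG)X_1^{i-1}\in K[X_1]$. By \eqref{eq:cramer}, the symmetric function $\rho=\delta p_b$ is non-zero and homogeneous of degree $b-a\neq0$, so $\partial\rho/\partial X_1\neq0$. Hence $t=Q_0(X_1)/Q_1(X_1)$ with coprime $Q_0,Q_1\in K[T]$.

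By Gauss's lemma $Q_0-tQ_1$ is irreducible over $K(t)=S$. It vanishes at $X_1$, whose minimal polynomial over $S$ is $P:=\prod_{s=1}^n(T-X_s)$. Comparing leading coefficients, we find $\beta,\gamma\in K$ with
$$Q_0-tQ_1=(\beta-t\gamma)P.$$
If $\gamma\neq0$, the coefficients of $P$, as elements of $K(t)$, have no pole at $t=\infty$. This is impossible, because $t=p_a$ is a polynomial in them. So $\gamma=0$ and $\delta^2P=0$.

\emph{Step 3: the semigroup.} By \eqref{eq:cramer},
$$u:=-\frac{\delta P}{P}=\sum_{s=1}^n\frac{\delta X_s}{T-X_s}=\sum_{m\geq1}\frac{\delta p_m}{m}\,T^{-m}=\frac1{a\Delta_a}\sum_{m\geq1}\Delta_mT^{-m}.$$
From $\delta^2P=0$ we get $\delta u=u^2$. For $j\in J$ the coefficient of $T^{-j}$ in $\delta u$ is zero by \eqref{eq:flat}, so $\sum_{m=1}^{j-1}\Delta_m\Delta_{j-m}=0$. By Lemma \ref{le:nonzero}, no element of $J$ is a sum of two elements of $\N\setminus I$. For the elements of $I$ this says that $\{0\}\cup(\N\setminus I)$ is a numerical semigroup. For the elements of $L$ it says that they are minimal generators.
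\end{proof}

\section{Optimal bound for arbitrary exponents}

We now determine how large $\kappa(I,L)$ can be. In this section $\Omega=\R^n_{\geq0}$.

\begin{thm}\label{thm:worst}
Let $k,\ell\geq1$, $d=k+\ell$ and $r:=\min\{d-1,\,k+\lfloor d/2\rfloor\}$.
\begin{enumerate}
\item Every pair with $|I|=k$ and $|L|=\ell$ satisfies $\kappa(I,L)\leq r$.
\item There is such a pair for which $A^+_{r-1}$ fails to be a test set on $\R^n_{\geq0}$ for every $n\geq r$.
\end{enumerate}
\end{thm}

Part $(1)$ uses Descartes' rule and second order conditions, as is usual in the study of Vandermonde maps \cite{ABDR}. For part $(2)$ we need two lemmas. The first is a form of the classical link between Hurwitz polynomials and the Stieltjes moment problem \cite[Chapter XV]{G}. Define polynomials $\mu_m$ by
$$\tan\Big(\sum_{s=1}^n\arctan(X_sz)\Big)=\sum_{m\geq0}\mu_m(X)\,z^{2m+1}.$$
Then $\mu_m$ is a polynomial in $p_1,p_3,\ldots,p_{2m+1}$. It is homogeneous of degree $2m+1$ when $p_j$ has weight $j$, and $p_{2m+1}$ occurs with the coefficient $(-1)^m/(2m+1)$.

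\begin{lemma}\label{le:moment}
Let $x\in\R^n_{\geq0}$ have exactly $N$ positive coordinates, counted with repetition. Then $\mu_m(x)=\int\xi^m\,d\nu_x(\xi)$ for all $m\geq0$, where $\nu_x$ is a positive measure. Its support consists of $\lfloor N/2\rfloor$ positive numbers, together with $0$ if $N$ is odd. The measure $\nu_x$ determines $x$ up to permutation.
\end{lemma}
\begin{proof}
We may assume $N\geq1$. Put $\theta(z):=\sum_s\arctan(x_sz)$ and write $\prod_s(1+\mathrm{i}x_sz)=E_0(z)+\mathrm{i}E_1(z)$ with real polynomials $E_0$ and $E_1$. Then $\tan\theta=E_1/E_0$, the polynomial $E_0$ is even of degree $2\lfloor N/2\rfloor$, and $E_1$ is odd of degree at most $N$.

We have $\theta'>0$ and $\theta(\R)=(-N\pi/2,N\pi/2)$. So $\tan\theta$ has $2\lfloor N/2\rfloor$ real poles, each with the negative residue $-1/\theta'$, and these are all the zeros of $E_0$. Partial fractions give
$$\tan\theta(z)=w_0z+\sum_{s=1}^{\lfloor N/2\rfloor}\frac{w_sz}{1-\xi_sz^2}$$
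with $w_s>0$ and distinct $\xi_s>0$ for $s\geq1$. The leading coefficients show that $w_0=0$ for even $N$ and $w_0=e_N(x)/e_{N-1}(x)>0$ for odd $N$, where $e_m$ is the $m$-th elementary symmetric polynomial. Let $\nu_x$ have mass $w_0$ at $0$ and mass $w_s$ at $\xi_s$. This measure determines $\theta'(z)=\sum_sx_s/(1+x_s^2z^2)$, whose poles and residues give the positive coordinates of $x$ and their multiplicities.
\end{proof}

Call $(\Phi,y)\in V_J\times\R^n_{\geq0}$ a \emph{witness of order $r$} if $y$ minimizes $\widehat\Phi$ on $H(y)$ and every minimizer has at least $r$ distinct positive coordinates. By Lemma \ref{le:fibre}, $A^+_{r-1}$ is then not a test set. Call the witness \emph{extendable} if $\Phi$ has positive leading coefficient and $\deg\Phi=\max J>2\max I$.

\begin{lemma}\label{le:well}
Suppose that $(I,L)$ has an extendable witness of order $r$ in $n$ variables, and let $D:=\max J$. Then $(I,L\cup\{D+1,D+2\})$ has an extendable witness of order $r+1$ in $n+1$ variables.
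\end{lemma}
\begin{proof}
Let $(\Phi,y)$ be the witness, scaled so that $\Phi$ is monic. We give $\Phi$ a deep minimum far from the origin, which will hold exactly one coordinate.

Put $\Psi_\eta(v):=v^D((v-1)^2-\eta v)$. Choose $0<\beta<1$ such that $\Psi_0''>0$ on $B:=[1-\beta,1+\beta]$ and $(1+\beta)^i<2(1-\beta)^i$ for $i\in I$. Then choose $\eta,c>0$ such that $\Psi_\eta''>0$ on $B$ and $(v-1)^2-\eta v\geq c$ for all $v\geq0$ with $|v-1|\geq\beta$. Define
$$\Phi_R(T):=\Phi(T)-T^D+R^D\Psi_\eta(T/R)=\Phi(T)-\frac{2+\eta}{R}\,T^{D+1}+\frac1{R^2}\,T^{D+2}.$$
As $R\to\infty$, we have $\Phi_R\to\Phi$ uniformly on bounded sets. On $\R_{\geq0}\setminus RB$ we have $\Phi_R\geq\Phi-T^D+cT^D\geq-C$, with $C$ independent of $R$. Moreover, $R^{-D}\Phi_R(Rv)$ tends coefficientwise to $\Psi_\eta(v)$, which is negative at $1$ and positive at the ends of $B$. For large $R$, the minimum of $\Phi_R$ on $RB$ is therefore attained at an interior point $z_R$, and
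$$\Phi_R(z_R)\leq-\tfrac{\eta}{2}R^D,\qquad \Phi_R(z)-\Phi_R(z_R)\geq c'R^{D-2}(z-z_R)^2\quad(z\in RB),$$
with $c'>0$ independent of $R$.

Let $x$ be any minimizer of $\widehat\Phi_R$ on $H((y,z_R))\subset\R^{n+1}_{\geq0}$. Since $\widehat\Phi_R(x)\leq\widehat\Phi_R(y)+\Phi_R(z_R)\to-\infty$, some coordinate of $x$ lies in $RB$ when $R$ is large. Since $p_i(x)=p_i(y)+z_R^i<2(1-\beta)^iR^i$ for $i\in I$, there is only one. Write $x=(\tilde x,z)$ with $z\in RB$. Then
\begin{equation}\label{eq:well}
\widehat\Phi_R(\tilde x)+c'R^{D-2}(z-z_R)^2\leq\widehat\Phi_R(y).
\end{equation}
As $\widehat\Phi_R(\tilde x)\geq-nC$, we get $z-z_R=O(R^{1-D/2})$. For $i\in I$ it follows that
$$p_i(\tilde x)-p_i(y)=z_R^i-z^i=O(R^{i-D/2})\to0.$$

So $\tilde x$ stays bounded as $R\to\infty$, and each of its limit points lies in $H(y)$. By \eqref{eq:well}, each limit point minimizes $\widehat\Phi$ there and hence has at least $r$ distinct positive coordinates. Since $A_{r-1}^+$ is closed and $z\to\infty$, for large $R$ every minimizer $x$ has at least $r+1$ distinct positive coordinates. Thus $(\Phi_R,x)$ is the required witness.
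\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}]
$(1)$: We use Lemma \ref{le:fibre}. If $\Phi$ has no term with exponent in $L$, then $\widehat\Phi$ is constant on $H(y)$, and we may replace $\Phi$ by $T^a$ with $a\in L$. Let $x$ be a minimizer with more than $k$ distinct positive coordinates, and keep its zero coordinates fixed. The gradients of the $p_i$, $i\in I$, in the remaining variables are independent. So there are multipliers $\lambda_i$ such that every positive $x_s$ is a root of
$$\Lambda:=\Phi'-\sum_{i\in I}i\lambda_iT^{i-1}\neq0.$$
This polynomial has at most $d-1$ positive roots, counted with multiplicity, which gives the first bound.

The Hessian of the Lagrangian is diagonal with entries $\Lambda'(x_s)$, and it is positive semidefinite on a subspace of codimension $k$. Hence $\Lambda'(x_s)<0$ for at most $k$ positive coordinates. Now list the positive roots of $\Lambda$ in increasing order, with multiplicity. The roots with $\Lambda'>0$ all occupy positions of the same parity, and each multiple root also occupies a position of that parity. So at most $\lceil(d-1)/2\rceil=\lfloor d/2\rfloor$ distinct positive roots have $\Lambda'\geq0$. This gives the bound $k+\lfloor d/2\rfloor$.

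$(2)$: \emph{The case $\ell\leq k+1$.} Here $r=d-1\leq2k$. Take
$$I=\{1,3,\ldots,2k-1\},\qquad L=\{2k+1,2k+3,\ldots,2r+1\}.$$
Let $n\geq r$ and $y=(y_1,\ldots,y_r,0,\ldots,0)$ with distinct positive $y_s$. Let $\xi_1,\ldots,\xi_{\lfloor r/2\rfloor}$ be the positive points in the support of $\nu_y$, and put
$$q(\xi)=\sum_{m=0}^rq_m\xi^m:=\xi^{\,r-2\lfloor r/2\rfloor}\prod_s(\xi-\xi_s)^2,\qquad G:=\sum_{m=0}^rq_m\mu_m .$$
Since $G$ has weighted degree $2r+1<2\min L$, it is $(I,L)$-sparse. By Lemma \ref{le:moment}, $G(x)=\int q\,d\nu_x\geq0$ on the orthant, and $G(y)=0$.

Suppose that $x\in H(y)$ and $G(x)=0$. Then $\nu_x$ is concentrated on the support of $\nu_y$, which has $\lceil r/2\rceil\leq k$ points. The two measures also share the moments $\mu_0,\ldots,\mu_{k-1}$, because these depend only on $p_I$. Hence $\nu_x=\nu_y$, and $x$ is a permutation of $y$.

On $H(y)$ the polynomial $G$ agrees with some $\widehat\Phi$ up to an additive constant. So $(\Phi,y)$ is a witness of order $r$ whose only minimizers are the permutations of $y$. For $\ell=k+1$ we have $r=2k$, and $\Phi$ has the leading term $T^{4k+1}/(4k+1)$. In this case the witness is extendable.

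\emph{The case $\ell=k+2$.} Here $r=2k+1$. Let $n\geq2k+1$, and let $I,L,\Phi,y$ be as in the case $\ell=k+1$. Consider the pair $(2I,\,2L\cup\{1\})$, where all exponents have been doubled and the exponent $1$ has been added. Put $y':=(\sqrt{y_s})_s$ and $\Phi_\varepsilon(T):=\Phi(T^2)-\varepsilon T$.

For small $\varepsilon>0$, every minimizer $x$ of $\widehat\Phi_\varepsilon$ on $H(y')$ is close to a permutation of $y'$. We may thus assume that $x_1,\ldots,x_{2k}$ are distinct and larger than all other coordinates. Suppose that $x_n=0$. Replace $x_n$ by a small $t>0$. This changes $p_{2I}$ by $O(t^2)$, and by the inverse function theorem we can return to $H(y')$ by moving $x_1,\ldots,x_k$ by $O(t^2)$. In total $\widehat\Phi_\varepsilon$ changes by $-\varepsilon t+O(t^2)$, which contradicts minimality. So $x_n>0$, and $(\Phi_\varepsilon,x)$ is an extendable witness of order $2k+1$.

\emph{The case $\ell\geq k+3$.} For $\ell\geq k+1$ we have $r=k+\lfloor d/2\rfloor$, which grows by one when $\ell$ grows by two. The claim follows from the cases $\ell=k+1$ and $\ell=k+2$ by repeated use of Lemma \ref{le:well}. The exponents obtained in this way do not depend on $n$.
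\end{proof}

In particular, omitting the even power sums gives no improvement on Timofte's bound in degree $4k+1$. Omitting the odd ones halves it, by the substitution $X_s^2\mapsto X_s$.

\begin{cor}
For $k\geq1$ and $n\geq2k$ there is $f\in\R[p_1,p_3,\ldots,p_{4k+1}]$, of degree at most $4k+1$ in $X_1,\ldots,X_n$, that is positive on $A^+_{2k-1}$ and takes a negative value on $\R^n_{\geq0}$.
\end{cor}
\begin{proof}
Take $I$, $G$ and $y$ from the case $\ell=k+1$. On the orthant, $G+\sum_{i\in I}(p_i-p_i(y))^2$ is non-negative and proper, and it vanishes only at the permutations of $y$. So it has a positive minimum on $A^+_{2k-1}$. Subtract half of this minimum.
\end{proof}

{\bf Open question:}

The necessity in Theorem \ref{thm:class} is proved in $k+1$ variables. Which further pairs $(I,L)$ arise if $A_k^+$ is required to be a test set only for all sufficiently large $n$? The classification on $\R^n$ without the parity hypothesis on $I$ is also left open.

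\begin{thebibliography}{99}

\bibitem{ABDR} J.~Acevedo, G.~Blekherman, S.~Debus and C.~Riener, \emph{The wonderful geometry of the Vandermonde map}, arXiv:2303.09512.

\bibitem{DZ} R.~Dvornicich and U.~Zannier, \emph{Newton functions generating symmetric fields and irreducibility of Schur polynomials}, Adv. Math. 222 (2009), 1982--2003.

\bibitem{EL} A.~Esterov and L.~Lang, \emph{Sparse polynomial equations and other enumerative problems whose Galois groups are wreath products}, arXiv:1812.07912.

\bibitem{FRS} T.~Friedl, C.~Riener and R.~Sanyal, \emph{Reflection groups, reflection arrangements, and invariant real varieties}, arXiv:1602.06732.

\bibitem{G} F.~R.~Gantmacher, \emph{The Theory of Matrices}, Vol.~2, Chelsea, New York, 1959.

\bibitem{K} S.~Kakeya, \emph{On fundamental systems of symmetric functions I, II}, Japan. J. Math. 2 (1925), 69--80, and 4 (1927), 77--85.

\bibitem{LS} A.~Lien and R.~Schabert, \emph{Shellable slices of hyperbolic polynomials and the degree principle}, arXiv:2402.05702.

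\bibitem{R1} C.~Riener, \emph{On the degree and half-degree principle for symmetric polynomials}, J. Pure Appl. Algebra 216 (2012), 850--856.

\bibitem{R2} C.~Riener, \emph{Symmetric semi-algebraic sets and non-negativity of symmetric polynomials}, arXiv:1409.0699.

\bibitem{RS} C.~Riener and R.~Schabert, \emph{Linear slices of hyperbolic polynomials and positivity of symmetric polynomial functions}, arXiv:2203.08727.

\bibitem{T} V.~Timofte, \emph{On the positivity of symmetric polynomial functions. Part I: General results}, J. Math. Anal. Appl. 284 (2003), 174--190.

\bibitem{U} H.~D.~Ursell, \emph{Inequalities between sums of powers}, Proc. London Math. Soc. (3) 9 (1959), 432--450.

\end{thebibliography}

\end{document}
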